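# What the Shorth Plot Can Miss

Claude

*Autonomous unpublished manuscript*

**Abstract:** The shorth plot is used to find modes, and its empirical version converges at rate $n^{-1/2}$. We determine how much of this accuracy carries over to its shape. For continuous distributions on the line, we measure multimodality by the excess mass difference $\Delta$. We call a plot unimodal if its curves all decrease up to a common point and increase after it. If this holds up to an error $w(\alpha)$ in the coverage level $\alpha$, with $w$ concave and nondecreasing, then the supremum of $\Delta$ is $\int_0^1\min\{w(\alpha),\alpha\}\,d\alpha/\alpha$, up to absolute constants. If it holds exactly at all levels above $\eta\le1/2$, the supremum is $\eta$. If it holds only at the dyadic levels above $\eta$, then $\Delta$ can be of order $\eta^{11/12}$. Consequently, a search for significant valleys with the Kuiper band detects $\Delta$ at exactly the rate $n^{-1/2}\log n$, and at no better rate than $n^{-11/24}$ on the dyadic scale. A weighted band, used at all levels, attains the optimal rate $n^{-1/2}$.

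**JEL codes:** C12, C14.

**Key words:** Confidence band, detection rate, excess mass, multimodality, shorth plot.

## 1 Introduction

A diagnostic plot is read through its shape. A limit theorem tells us that the empirical plot is close to the theoretical one. To know what can be discovered from the plot, we also need to know how deep a mark a feature of the distribution must leave on it.

The shorth plot of Sawitzki (1994) displays the length of the shortest interval that contains a given point and has a given probability. Einmahl, Gantner and Sawitzki (2008, 2010a, 2010b), henceforth EGS, established its uniform $n^{-1/2}$ asymptotics for regular unimodal densities. Their work builds on the results of Grübel (1988) and Einmahl and Mason (1992) for the unlocalized length. EGS use the plot to find bimodality in data, and they recommend a dyadic scale of coverage levels. One may therefore expect that a second mode becomes visible once its excess mass is large compared with $n^{-1/2}$, as it does for the tests of Hartigan and Hartigan (1985) and Müller and Sawitzki (1991).

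We show that this is false, and we find the exact relation between the accuracy of the plot and the excess mass that it can conceal. For the test that looks for a significant valley in the plot, the worst-case detection rates over continuous distributions are as follows.

| Band | Levels used | Detectable excess mass |
|---|---|---|
| constant width (Kuiper) | all | $n^{-1/2}\log n$, sharp even for smooth densities |
| constant width (Kuiper) | dyadic | no better than $n^{-11/24}$ |
| narrowing at small levels | all | $n^{-1/2}$, optimal among all tests |

Section 2 states the deterministic results and Section 3 their statistical consequences. Section 4 constructs the distributions behind the lower bounds. Related work is discussed in Section 5, and the proofs are collected in Section 6.

Throughout, $P$ is a probability measure on $\mathbb R$ with continuous distribution function $F$, and $P_n$ is the empirical measure of $n$ independent observations from $P$. Intervals are closed, bounded and possibly degenerate. The length of $I$ is $|I|$, and its *mass* is $P(I)$. The shorth plot consists of the curves
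$$x\mapsto S_\alpha(x)=\inf\{|I|:x\in I,\ P(I)\ge\alpha\},\qquad 0<\alpha<1.$$
Replacing $P$ by $P_n$ gives $S_{n,\alpha}$. We use the same formula for all real $\alpha$, so the value is $0$ for $\alpha\le0$ and $\infty$ for $\alpha>1$. A finite infimum is attained.

**Definition 1 (Müller and Sawitzki, 1991)** *Write $e_\lambda(I)=P(I)-\lambda|I|$. Let $E_j(\lambda)$ be the supremum of the sum of $e_\lambda$ over $j$ disjoint intervals. The excess mass difference is*
$$\Delta(P)=\sup_{\lambda>0}\{E_2(\lambda)-E_1(\lambda)\}.$$

We will use two elementary properties.

• *Two peaks and a valley:*
$$\Delta(P)=\sup_{\lambda>0}\ \sup_{a\le b\le c\le d}\min\{e_\lambda[a,b],\,-e_\lambda[b,c],\,e_\lambda[c,d]\}.\tag{1}$$
For "$\le$", compare the pair $[a,b],[c,d]$ with each of its members and with $[a,d]$. For "$\ge$", note that any interval either misses one of $[a,b]$ and $[c,d]$, which can then be added, or contains $(b,c)$, which can then be removed.

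• *Unimodality is inherited:* Suppose $P$ is unimodal, that is, $F$ is convex to the left of some $m$ and concave to its right. Translating intervals towards $m$ shows that, for every $\alpha$,
$$S_\alpha(u)\le S_\alpha(x)\quad\text{whenever $u$ lies between $x$ and $m$.}\tag{2}$$

With the downward vertical axis of EGS, (2) says that every curve has a single peak, at $m$.

## 2 The Resolution of the Shorth Plot

A *tolerance* is a continuous, concave, nondecreasing function $w:[0,1]\to[0,\infty)$. It describes an uncertainty in the coverage level.

**Definition 2** *The shorth plot is unimodal on a set of levels $\mathcal A\subset(0,1)$ if there is an $m$ such that (2) holds for all $\alpha\in\mathcal A$. It is $w$-unimodal if there is an $m$ such that*
$$S_{\alpha-w(\alpha)}(u)\le S_\alpha(x)$$
*for all $\alpha\in(0,1)$, all $x$, and all $u$ between $x$ and $m$.*

The point $m$ is common to all levels, so evidence from different curves may be combined. Put
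$$J(w)=\int_0^1\frac{\min\{w(\alpha),\alpha\}}{\alpha}\,d\alpha .$$

**Theorem 1** *There is an absolute constant $C$ such that, for every tolerance $w$,*
$$\tfrac1{16}J(w)\le\sup\{\Delta(P):\text{the plot of $P$ is $w$-unimodal}\}\le C\,J(w).$$

A constant tolerance $\varepsilon\le1$ has $J=\varepsilon\log(e/\varepsilon)$. More generally, the excess mass concealed by the tolerance $\varepsilon w$ is $O(\varepsilon)$ as $\varepsilon\downarrow0$ if and only if $w$ satisfies Dini's condition $\int_0^1w(\alpha)\,d\alpha/\alpha<\infty$.

Next suppose that the curves are known exactly, but only some are drawn. The cost of omitting the small levels can be found exactly.

**Theorem 2** *For $0<\eta\le1/2$,*
$$\sup\{\Delta(P):\text{the plot of $P$ is unimodal on }(\eta,1)\}=\eta .$$

Thinning the remaining levels to a dyadic scale changes the exponent. Let
$$\mathcal D=\{2^{-j}:j\ge1\}\cup(1/2,1).$$
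This set contains the scale recommended by EGS and its continuation in both directions.

**Theorem 3** *For $0<\eta\le1/2$ there is a $P$, supported on an interval and with density between $1/10$ and $2$ there, whose plot is unimodal on $\mathcal D\cap[\eta,1)$ and for which*
$$\Delta(P)\ge\eta^{11/12}/2500 .$$

## 3 Asymptotic Results

Let $\Omega_n(w)$ be the event that $|P_n(I)-P(I)|\le w(P(I))$ for all intervals $I$. On this event,
$$S_{n,\alpha-w(\alpha)}(x)\le S_\alpha(x)\le S_{n,\alpha+w(\alpha)}(x),\qquad x\in\mathbb R,\ 0<\alpha<1.\tag{3}$$
The first inequality holds because a minimizing interval has mass exactly $\alpha$. The second holds because $t+w(t)$ is strictly increasing. A valley is significant when no unimodal plot can be drawn inside this band.

**Definition 3** *The valley test $T_n(w,\mathcal A)$ accepts unimodality if there is an $m$ such that*
$$S_{n,\alpha-w(\alpha)}(u)\le S_{n,\alpha+w(\alpha)}(x)$$
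*for all $\alpha\in\mathcal A$, all $x$, and all $u$ between $x$ and $m$. Otherwise it rejects.*

The Kuiper statistic $V_n=n^{1/2}\sup_I|P_n(I)-P(I)|$ is distribution-free. It converges in law to the range $V$ of a Brownian bridge; see Shorack and Wellner (1986). EGS identify the supremum norm of their limit process as $V$. The band corresponding to their theorems thus has the constant tolerance $\kappa n^{-1/2}$. By (2) and (3), its valley test has asymptotic level at most $\mathbb P(V>\kappa)$, whatever $\mathcal A$ is.

**Theorem 4** *Let $\kappa>0$, $w_n=\kappa n^{-1/2}$ and $\gamma=\mathbb P(V>\kappa)$, and let $\delta_n>0$.*

*(i) If $n^{1/2}\delta_n/\log n\to\infty$, then the power of $T_n(w_n,(0,1))$ tends to one uniformly over continuous $P$ with $\Delta(P)\ge\delta_n$.*

*(ii) If $n^{1/2}\delta_n/\log n\to0$, then there are $P^{(n)}$, with $\Delta(P^{(n)})\ge\delta_n$ for large $n$, against which this power is at most $\gamma+o(1)$. For any given $k\in\mathbb N$, their densities can be chosen to converge in $C^k$ to a unimodal density.*

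*(iii) There are $P^{(n)}$, with densities as in Theorem 3 and $\liminf n^{11/24}\Delta(P^{(n)})>0$, against which the power of $T_n(w_n,\mathcal D)$ is at most $\gamma+o(1)$.*

Dini's condition shows how to remove the logarithm.

**Theorem 5** *For every $\gamma\in(0,1)$ there is a $\kappa$ such that, with*
$$w_n(\alpha)=\kappa\,(n^{-1/2}\alpha^{1/4}+n^{-1}\log n),$$
*the test $T_n(w_n,(0,1))$ has level at most $\gamma$ for all $n\ge2$. If $n^{1/2}\delta_n\to\infty$, its power tends to one uniformly over continuous $P$ with $\Delta(P)\ge\delta_n$. If $n^{1/2}\delta_n\to0$, every test of level $\gamma$ has worst-case power at most $\gamma+o(1)$ over this class.*

## 4 Examples

The properties claimed in this section are verified in Section 6.

### 4.1 A Valley Beside a Peak

Let $f_0\ge0$ be integrable, nondecreasing to the left of some $m\ge1$ and nonincreasing to its right. Assume that $f_0=0$ on $(-\infty,-2)$ and $f_0=1$ on $[-1,0]$. Let $g$ vanish outside $[-1,0]$ and satisfy
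$$0\le g\le\tfrac12,\qquad f_0(t)\ge1+g(-t)\quad(0<t\le1).\tag{4}$$
Let $\mu$ be the measure with density $f_0-g$, and put $Z=\mu(\mathbb R)$ and $P=\mu/Z$.

The excess mass difference will be of order $\int g$ or more. An interval of length $h$, however, can make up for the part of the valley within $h/2$ of the origin by reaching into the peak. Each level therefore registers only one scale of the valley, whereas $\Delta$ adds up all scales. We use two versions.

**(a)** Given a tolerance with $w(\alpha)\le\alpha$, take $f_0=1_{[-2,0]}+2\cdot1_{(0,1]}$ and $g(-t)=w(t)/(2t)$ for $0<t\le1$.

**(b)** Fix $k$. Take a compactly supported $f_0\in C^k$ as above, with $f_0=1$ on $[-3/2,0]$ and $f_0(t)=1+t^{k+1}$ on $[0,1]$. Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $\varepsilon>0$ put $\tau=\varepsilon^{1/(k+2)}$ and
$$g(-t)=\varepsilon t^{-1}\psi(t/\tau)\{1-\psi(2t)\},\qquad t>0.$$

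### 4.2 A Valley Between the Dyadic Levels

Let $\sigma$ be the continuous staircase given by
$$\sigma(t)=\max\{0,8t-7\}\ \text{ on }[0,1],\qquad\sigma(t+1)=\sigma(t)+1.$$
Put $p_j=128^{-j}$ and $R_{-1}=0$, and define
$$A_j(v)=v/p_j+\tfrac32R_{j-1}(v),\qquad R_j=\sigma\circ A_j,\qquad j\ge0.$$
Fix $r\ge0$ and let $\tilde Q(t)=t+\frac12p_rR_r(2t)$. We take $P$ to have the continuous quantile function $Q$ that equals $\tilde Q$ on $[0,1/2]$ and has slope $1/2$ on $[1/2,1]$.

Composition with $\sigma$ rounds the smallest increments over windows of dyadic length down to integers. This hides a discrepancy of $3/4$ and creates one of only $1/2$ at finer scales. The hidden valley can thus be amplified by a factor $3/2$ at every step.

## 5 Discussion

Earlier theory for the shorth plot concerns its sampling error. We know of no earlier quantitative relation between its shape and a measure of multimodality. The excess mass statistic is equivalent to the dip statistic (see Cheng and Hall, 1998), and $n^{-1/2}$ is the familiar worst-case rate for both. What is new in Theorem 5 is that the valleys of the shorth plot suffice to attain it.

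Inferring modes from a distribution-free confidence set is in the spirit of Donoho (1988). Combining significant rises and falls across scales is the approach of Chaudhuri and Marron (1999) and of Dümbgen and Walther (2008). Weighted bounds for the empirical process indexed by intervals, sharper than the one we need, are given by Shorack and Wellner (1982).

The upper bounds in Theorems 1 and 2 are stability results for convexity, a subject going back to Hyers and Ulam (1952). The maximum argument following (8) is familiar from that theory; see Ng and Nikodem (1993). The classical hypothesis compares prescribed points. Here we know only that *some* interval through a given point is heavy enough, and the main work is to cope with its unknown position.

Our lower bounds concern the rises and falls of the plot. The full plot contains more information: to the left of the support, $S_\alpha(x)+x$ is the quantile function. We have not optimized the constants in Theorems 1 and 3, and the results are statements about rates. The densities in Theorem 3 oscillate rapidly, and we do not claim that the exponent $11/12$ is sharp. We also leave open whether the upper bounds persist when $m$ is allowed to depend on $\alpha$.

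## 6 Proofs

Replacing $w(\alpha)$ by $\min\{w(\alpha),\alpha\}$ changes neither $w$-unimodality nor $J(w)$. For Theorem 1 we may therefore assume that $w(\alpha)\le\alpha$. Then $w(\alpha)/\alpha$ is nonincreasing and $\alpha-w(\alpha)$ is nondecreasing.

Let the plot be $w$-unimodal about $m$. Suppose that the left endpoint of $I$ is at most $u\le m$, and that $0\le\alpha\le P(I)$. By Definition 2,
$$\text{some translate of $I$ contains $u$ and has mass at least }\alpha-w(\alpha).\tag{5}$$
The case $\alpha=1$ follows by taking a limit. We call this operation *sliding $I$ to $u$*. Unless stated otherwise, it is used with $\alpha=P(I)$.

The plan is to cover an interval $[z,c]$ from left to right by sliding intervals into it. We have no useful upper bound on the mass of the overlaps. We therefore keep the overlaps and reuse them as covering intervals. Lemma 1 shows that a bounded number of slides then covers a fixed fraction of what remains.

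Fix $c\le m$ and $\lambda>0$ such that
$$P[x,c]\le\lambda(c-x)\quad\text{for all }x\le c.\tag{6}$$
A *configuration of size $\rho>0$* consists of the *front* $z=c-\rho$ and $384$ intervals $I_i$ containing $z$, such that $|I_i|\le\rho/24$ and $\sum|I_i|=\rho$. Its *value* is $F(z)+\sum P(I_i)$.

**Lemma 1** *For every configuration of size $\rho\le1/\lambda$ there is one of size $\rho'\in[3\rho/4,11\rho/12]$ whose value is smaller by at most $1704\,w(\lambda\rho)$.*

**Proof:** Put $\ell=\rho/24$. All intervals below have length at most $\ell$ and lie in $[z-\ell,z+7\ell]\subset[c-2\rho,c]$. By (6) and the concavity of $w$, a slide loses at most $\omega=2w(\lambda\rho)$ in mass.

We use two moves. Each acts on two intervals $I_1,I_2$, of lengths $h_1,h_2$, whose left endpoints are at most the current front $y$. Each preserves $y+\sum|I_i|=c$ and lowers $F(y)+\sum P(I_i)$ by at most $2\omega$.

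*Advance.* Call a translate of $I_i$ good if its mass is at least $P(I_i)-\omega$. Let $I_i'$ be the rightmost good translate containing $y$, and let $y_i$ be its right endpoint. Number the two intervals so that $y_1\le y_2$.

A point slightly to the right of $y_1$ lies in a good translate of $I_1$. By the choice of $I_1'$, that translate starts to the right of $y$. Letting the point decrease to $y_1$, we obtain a good translate $I_1''$ whose left endpoint lies in $[y,y_1]\subset I_2'$.

Let $y'$ be the right endpoint of $I_1''\cup I_2'$, and put $O_1=I_1''\cap I_2'$ and $O_2=I_2'\cap(-\infty,y]$. Outside a finite set,
$$1_{I_1''}+1_{I_2'}=1_{[y,y']}+1_{O_1}+1_{O_2}.$$
Replace $y,I_1,I_2$ by $y',O_1,O_2$. We have $|O_i|\le h_i$, both $O_i$ lie to the left of $y'$, and
$$\min\{h_1,h_2\}\le y'-y\le2\ell.$$

*Cut.* Suppose that $h_2\le\ell/4$. Slide $I_1$ to $y+h_1/2$, obtaining $[a_1,b_1]$ with midpoint in $[y,y+\ell]$. Slide $I_2$ to this midpoint, obtaining $[a_2,b_2]$. Replace the two intervals by $[a_1,b_2]$ and $[a_2,b_1]$, which have the same total length and mass. Both have length at most $h_1/2+h_2\le3\ell/4$ and left endpoint at most $y+\ell$. The front does not move.

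Now order the $384$ intervals by length and deal them alternately into two groups of $192$. The total lengths of the groups differ by at most $\ell$, so each is at least $23\ell/2$. At any time, fewer than $96$ intervals are longer than $\ell/4$. Within either group, each such interval can thus be given its own partner of length at most $\ell/4$.

Cut these pairs in the first group. Then advance repeatedly, using the two longest members of the second group, until the front has moved by at least $\ell$. Before each advance the second group has total length above $21\ell/2$. Its second longest member therefore has length above $(19\ell/2)/191>\ell/21$. Hence at most $21$ advances are needed, and the front moves by less than $3\ell$. All left endpoints are now again at most the front.

Repeat this with the roles of the groups exchanged, and finally slide all intervals to the new front. The front has moved by between $2\ell$ and $6\ell$, so $18\ell\le\rho'\le22\ell$. All lengths are at most $3\ell/4\le\rho'/24$. We have thus obtained a configuration. The cuts, the advances and the final step use at most $384+84+384=852$ slides. □

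**Proposition 1** *Let the plot be $w$-unimodal about $m$, and let $\underline F$ be the greatest convex minorant of $F$ on $(-\infty,m]$. Then $F-\underline F\le26000\,J(w)$ there.*

**Proof:** Let $F(z)>\underline F(z)$, and let $(a,c)$ be the component of $\{F>\underline F\}$ containing $z$. We have $0\le\underline F\le F$ and $\underline F(m)=F(m)$, and $\underline F$ is positive wherever $F$ is. Moreover, $\underline F$ is affine on $(a,c)$. It follows that $a$ is finite and that the slope $\lambda$ on $(a,c)$ is positive. The corresponding line lies below $F$ on $(-\infty,m]$ and touches it at $a$ and $c$. Hence (6) holds, and $\rho_0=c-z$ satisfies $\lambda\rho_0\le P[a,c]\le1$.

With $h=\rho_0/384$, the interval $[a,a+h]$ has mass at least $\lambda h$. Slide it to $z$, using (5) with $\alpha=\lambda h$, and take $384$ copies. This gives a configuration of size $\rho_0$ and value at least
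$$F(z)+\lambda\rho_0-384\,w(\lambda\rho_0).$$
Iterating Lemma 1 gives configurations with sizes $\rho_{j+1}\le11\rho_j/12$. By (6), their values tend to $F(c)$. Since $w(\alpha)/\alpha$ is nonincreasing,
$$w(\lambda\rho_j)\le12\int_{\lambda\rho_{j+1}}^{\lambda\rho_j}\frac{w(\alpha)}\alpha\,d\alpha .$$
Therefore
$$F(z)-\underline F(z)=F(z)+\lambda\rho_0-F(c)\le12\,(1704+384)\,J(w).\qquad\square$$

The next lemma concerns the measures of Section 4.1.

**Lemma 2** *Let $x\in I$, let $u$ lie between $x$ and $m$, and put $h=|I\cap[-2,0]|$. There is an interval $I'\ni u$ with $|I'|\le|I|$ and*
$$\mu(I')\ge\mu(I)-h\sup_{t\ge h/2}g(-t).$$

**Proof:** Assume that $u\notin I$ and $\mu(I)>0$. If $I$ lies to the right of $u$, then $u\ge m$, and translating $I$ to start at $u$ loses no mass.

Otherwise $I$ has right endpoint $y<u\le m$. If $y\ge0$, translating $I$ to end at $u$ loses no mass, because the density at any point of $(0,m]$ is at least the density at all earlier points.

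If $y<0$, replace $I$ by $I\cap[-2,0]$, so that $\mu(I)\le|I|=h\le2$. By (4), $[-h/2,h/2]$ has mass at least $h$. If $u\ge-h/2$, use this interval, translated as in the preceding case when $u>h/2$. If $u<-h/2$, translate $I$ to end at $u$. The integral of $f_0$ does not decrease, and that of $g$ is at most $h\sup_{t\ge h/2}g(-t)$. □

**Proof of Theorem 1:** Put $K=26000\,J(w)$. For $a\le b\le c\le m$ and any $\lambda$, convexity gives $\underline F(b)-\underline F(a)\le\lambda(b-a)$ or $\underline F(c)-\underline F(b)\ge\lambda(c-b)$. Proposition 1 thus yields
$$\min\{e_\lambda[a,b],-e_\lambda[b,c]\}\le K.\tag{7}$$
The reflected statement holds to the right of $m$. Hence the minimum in (1) is at most $K$ unless $b<m<c$. In that case, splitting $[b,c]$ at $m$ shows that it is at most $2K$. This proves the upper bound.

For the lower bound take example (a). There $1\le Z\le4$ and $\mu(I)\ge h/2$. The loss of $P$-mass in Lemma 2 is at most
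$$w(h/2)/Z\le w\big(h/(2Z)\big)\le w(P(I)).$$
Since $\alpha-w(\alpha)$ is nondecreasing, the plot is $w$-unimodal.

Put $\theta=\int g=J(w)/2$ and $\lambda=(1-\theta/2)/Z$. Formula (1) at the points $-2,-1,0,1$ gives $\Delta(P)\ge\theta/(2Z)\ge J(w)/16$. □

**Proof of Theorem 2:** Let the plot be unimodal on $(\eta,1)$ about $m$. Intervals of mass above $\eta$ can then be slid without loss. Fix $z\le m$ and put
$$\phi(h,s)=F(z-h)+F(z-s)-F(z-h-s)-F(z).$$
We claim that
$$\phi(h,s)\le\eta\quad\text{for all }h,s\ge0.\tag{8}$$
Suppose that $\phi$ takes a value $K>\eta$ there. Choose $h,s\ge0$ with $\phi(h,s)\ge K$ and $h+s$ minimal. By symmetry we may assume that $0<h\le s$. Now
$$\phi(h,s)=P[z-s-h,z-s]-P[z-h,z],$$
so the first interval has mass above $\eta$. Slide it to $z-s+\tau$, where $0<\tau<s$. We obtain $\phi(h,s')\ge K$ for some $s'\in[-\tau,s-\tau]$. Since $\phi$ is continuous and $\phi(h,0)=0$, we have $s'>0$ when $\tau$ is small. This contradicts minimality and proves (8).

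Write $G(x)=F(x)-\lambda x$. Suppose that $a<b<c\le m$ and that $G(b)$ exceeds both $G(a)$ and $G(c)$ by more than $\eta$. We may take $b$ to maximize $G$ on $[a,c]$. With $h=\min\{b-a,c-b\}$ we get $2G(b)-G(b-h)-G(b+h)>\eta$, contrary to (8). So (7) and its reflection hold with $\eta$ in place of $K$.

It remains to exclude that the minimum in (1) equals some $K>\eta$ with $b<m<c$. In that case, what we have just proved gives
$$G\ge G(b)-\eta\ \text{ on }[b,m],\qquad G\le G(c)+\eta\ \text{ on }[m,c].\tag{9}$$
Let $[x,y]$ be a shortest interval with $G(y)-G(x)\ge K$; it exists by compactness. Its mass exceeds $\eta$, so we may assume that it contains $m$. By minimality, $G$ attains its minimum over $[x,y]$ at $x$ and its maximum at $y$.

If $x\le b$, then $G(y)\ge G(b)\ge G(c)+K$. By (9) this forces $y>c$, and then $[c,y]$ contradicts minimality. The case $y\ge c$ is symmetric. Hence $b<x\le m\le y<c$, and (9) gives
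$$K\le G(y)-G(x)\le2\eta-K,$$
a contradiction. Thus $\Delta(P)\le\eta$.

For sharpness, let $0<\tau<1$ and take the density $1/\tau$ on $[0,\tau\eta]\cup[1,1+\tau(1-\eta)]$. Every interval of mass above $\eta$ extends beyond $1$, and the density is nonincreasing on $[1,\infty)$. So (2) holds with $m=1$ for all $\alpha>\eta$. Formula (1) with $\lambda=1$ gives $\Delta(P)\ge\eta(1-\tau)$. □

We turn to the functions of Section 4.2. They are continuous and piecewise linear. Since $\frac32\cdot\frac9{128}<\frac18$, induction gives
$$1\le p_jA_j'\le9/8,\qquad0\le p_jR_j'\le9.\tag{10}$$

**Lemma 3** *Let $j\ge0$ and $h=2^i$ with $i\in\mathbb Z$. Call the intervals of length $h$ windows.*

*(a) If $h<p_j$, every point lies in a window over which $R_j$ increases by at most $1/2$.*

*(b) If $h\ge p_j$, there is an integer $M$ such that $R_j$ increases by at least $M$ over every window, and every point lies in a window over which it increases by exactly $M$.*

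**Proof:** (a) The points where $R_j\in\mathbb Z+\frac12$ divide the line into cells of length at least $8p_j/9>h$. On each cell, $R_j$ rises by $1/2$, stays constant while $A_j$ increases by $7/8$, and rises by $1/2$ again. Choose a window that contains the given point and lies in one cell. Since $h\le p_j/2$, the increase of $A_j$ over it is at most $9/16$. It therefore meets at most one of the two rises.

(b) For $j=0$ take $M=h$. Let $j\ge1$, and note that $h/p_j$ is an integer. Apply (a) or the induction hypothesis to $R_{j-1}$. In both cases we find an integer $M$ such that $A_j$ increases by at least $M$ over every window, and every point lies in a window over which $A_j$ increases by at most $M+3/4$. The first property passes to $R_j$, because $\sigma$ is nondecreasing and $\sigma(t+M)=\sigma(t)+M$.

Fix a point and a window of the second kind containing it. The left endpoints of all windows containing the point fill an interval of length $h\ge p_j$. By (10), we can therefore shift our window by at most $p_j$, keeping the point inside, so that $A_j$ is an integer at its left endpoint. Again by (10), the shift changes the increase of $A_j$ by at most $1/8$. That increase now lies in $[M,M+7/8]$, so $R_j$ increases by exactly $M$. □

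**Proof of Theorem 3:** Let $r\ge0$ be minimal with $p_r\le2\eta$, so that $p_r>\eta/64$. Take $P$ from Section 4.2. By (10), $1\le\tilde Q'\le10$, which gives the bounds on the density.

We verify (2) with $m=Q(1/2)$. To the right of $m$ the density is nonincreasing, so only $x\le u\le m$ needs attention. Let $\alpha\in\mathcal D\cap[\eta,1)$, and let $I\ni x$ have mass at least $\alpha$. We may assume that $u\notin I$. Then $\alpha\le F(u)\le1/2$, so $2\alpha$ is a power of two and $2\alpha\ge p_r$.

Let $L$ be the smallest increase of $\tilde Q$ over an interval of length $\alpha$. Since $I$ lies to the left of $m$, we have $|I|\ge L$. By Lemma 3(b), $L$ is attained on an interval $[t,t+\alpha]$ containing $F(u)$, and this interval lies in $[0,1]$. Then $[Q(t),Q(t+\alpha)]$ contains $u$ and has mass $\alpha$. Its length is at most $L$, because $Q'\le\tilde Q'$. This proves (2).

Next we locate the valley. Unfolding the recursion shows that $R_r-(3/2)^rH$ is linear, where
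$$H=\sigma-\sum_{j=1}^r(2/3)^j(A_j-R_j).$$
We have $H(0)=0$, and $H(1/2)\le0$ since $\sigma(t)\le t$.

Put $v_0=0.99$, and choose successively $v_j\in[v_{j-1},v_{j-1}+p_j]$ with $A_j(v_j)\in\mathbb Z$. Then $0\le v_r-v_j\le p_j/127$ for $0\le j\le r$. In particular $v_r<1$, and (10) gives $A_j(v_r)-R_j(v_r)<0.01$ for $1\le j\le r$. Therefore $H(v_r)\ge0.92-0.02=0.9$.

It follows that $Q(1/4)$ lies below the chord of $Q$ over $[0,v_r/2]$ by an amount
$$\delta\ge0.225\,p_r(3/2)^r.$$
Let $1/\lambda\in[1,10]$ be the slope of this chord. Apply (1) at the points $Q(0),Q(1/4),Q(v_r/2),Q(1)$. The first two terms equal $\lambda\delta$, and the third is at least $\frac12-\frac14-\frac1{20}=\frac15$. Since $(3/2)^{12}>128$,
$$\Delta(P)\ge p_r(3/2)^r/50\ge p_r^{11/12}/50\ge\eta^{11/12}/2500.\qquad\square$$

The last lemma connects Theorem 1 with the valley test.

**Lemma 4** *Let $M>0$. If $T_n(w,(0,1))$ accepts at some outcome in $\Omega_n(Mw)$, then $\Delta(P)\le(2M+2)\,C\,J(w)$.*

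**Proof:** We show that the plot is $(2M+2)w$-unimodal about the point $m$ supplied by the test. The bound then follows from Theorem 1.

Let $u$ lie between $x$ and $m$, let $\beta\in(0,1)$, and put $\alpha=\beta-(M+1)w(\beta)$. We may assume that $\alpha>0$. An interval $I$ attaining $S_\beta(x)$ has
$$P_n(I)\ge\beta-Mw(\beta)\ge\alpha+w(\alpha).$$
Acceptance gives an $I'\ni u$ with $|I'|\le|I|$ and $P_n(I')\ge\alpha-w(\beta)$. Either $P(I')\ge\beta$, or
$$P(I')\ge P_n(I')-Mw(\beta)\ge\beta-(2M+2)w(\beta).\qquad\square$$

**Proof of Theorem 4:** (i) Here $J(w_n)=O(n^{-1/2}\log n)$. By Lemma 4, for every fixed $M$ and all large $n$, the test rejects on $\{V_n\le M\kappa\}$ whenever $\Delta(P)\ge\delta_n$. Now let $M\to\infty$.

(ii) Take example (b) of Section 4.1. Its $g$ and the first $k$ derivatives of $g$ are $O(\varepsilon\tau^{-k-1})=O(\tau)$. Moreover, $\varepsilon/t\le t^{k+1}$ for $t\ge\tau$. So (4) holds for small $\varepsilon$, and the density converges in $C^k$ to $f_0/\int f_0$ as $\varepsilon\downarrow0$.

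For small $\varepsilon$ we have $Z\ge2$, so the loss of $P$-mass in Lemma 2 is at most $2\varepsilon/Z\le\varepsilon$. On the other hand, $\theta=\int g\ge\varepsilon\log(1/(4\tau))$. Apply (1) at the points $-3/2,-1,0,1$ with $\lambda=(1-\theta/2)/Z$. For some $c_k>0$ and all small $\varepsilon$, this gives
$$\Delta(P)\ge\theta/(4Z)\ge c_k\,\varepsilon\log(1/\varepsilon).$$

Choose $\varepsilon=\varepsilon_n=2\delta_n/(c_k\log n)$. Then $\varepsilon_n=o(n^{-1/2})$, and $\Delta(P)\ge\delta_n$ for large $n$. The event $\Omega_n(w_n-\varepsilon_n/2)$ has probability $1-\gamma+o(1)$.

On this event, let $x\in I$ and $P_n(I)\ge\alpha+w_n$. Then $P(I)\ge\alpha+\varepsilon_n/2$. For $u$ between $x$ and $m$, Lemma 2 provides an $I'\ni u$ with $|I'|\le|I|$ and $P(I')\ge\alpha-\varepsilon_n/2$. Hence $P_n(I')\ge\alpha-w_n$, and the test accepts.

(iii) For large $n$, take $P$ from Theorem 3 with $\eta=w_n$. On $\Omega_n(w_n)$, the inequalities of Definition 3 follow from (2) and (3) for $\alpha\in\mathcal D\cap[\eta,1)$. For $\alpha<\eta$ their left-hand side is zero. The test thus accepts with probability at least $1-\gamma+o(1)$. □

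**Proof of Theorem 5:** The variables
$$W_n=\sup_I\frac{|P_n(I)-P(I)|}{n^{-1/2}P(I)^{1/4}+n^{-1}\log n},\qquad n\ge2,$$
are distribution-free. We show that they are tight, taking $P$ uniform on $[0,1]$.

Let $\bar U_n$ interpolate the empirical process linearly between the points $i/n$. Rosenthal's inequality gives $\mathbb E|\bar U_n(t)-\bar U_n(s)|^8\le C'|t-s|^4$ with an absolute constant $C'$, first for grid points and then for all $s,t$. By the Kolmogorov–Chentsov theorem, the Hölder seminorms of order $1/4$ of the $\bar U_n$ are tight. The interpolation error is at most $n^{-1/2}N_n$, where $N_n$ is the largest number of observations in a grid cell. Since $\mathbb P(N_n\ge j)\le n/j!$, the variables $N_n/\log n$ are tight, and hence so are the $W_n$.

Choose $\kappa$ with $\sup_n\mathbb P(W_n>\kappa)\le\gamma$. The level then follows from (2) and (3). We have $J(w_n)=O(n^{-1/2})$ and $\Omega_n(Mw_n)=\{W_n\le M\kappa\}$, so the statement on the power follows from Lemma 4 as before.

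Finally, let $n^{1/2}\delta_n\to0$. By (1), the density $1+2\pi\delta_n\cos(2\pi x)$ on $[0,1]$ has $\Delta\ge\delta_n$. Its $\chi^2$-divergence from the uniform density is $2\pi^2\delta_n^2=o(1/n)$. The total variation distance between the laws of the two samples therefore tends to zero. □

## References

Chaudhuri, P., and Marron, J.S. (1999), "SiZer for Exploration of Structures in Curves," *Journal of the American Statistical Association*, 94, 807–823.

Cheng, M.-Y., and Hall, P. (1998), "Calibrating the Excess Mass and Dip Tests of Modality," *Journal of the Royal Statistical Society, Series B*, 60, 579–589.

Donoho, D.L. (1988), "One-Sided Inference about Functionals of a Density," *The Annals of Statistics*, 16, 1390–1420.

Dümbgen, L., and Walther, G. (2008), "Multiscale Inference about a Density," *The Annals of Statistics*, 36, 1758–1785.

Einmahl, J.H.J., Gantner, M., and Sawitzki, G. (2008), "The Shorth Plot," CentER Discussion Paper 2008–24, Tilburg University.

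Einmahl, J.H.J., Gantner, M., and Sawitzki, G. (2010a), "The Shorth Plot," *Journal of Computational and Graphical Statistics*, 19, 62–73.

Einmahl, J.H.J., Gantner, M., and Sawitzki, G. (2010b), "Asymptotics of the Shorth Plot," *Journal of Statistical Planning and Inference*, 140, 3003–3012.

Einmahl, J.H.J., and Mason, D.M. (1992), "Generalized Quantile Processes," *The Annals of Statistics*, 20, 1062–1078.

Grübel, R. (1988), "The Length of the Shorth," *The Annals of Statistics*, 16, 619–628.

Hartigan, J.A., and Hartigan, P.M. (1985), "The Dip Test of Unimodality," *The Annals of Statistics*, 13, 70–84.

Hyers, D.H., and Ulam, S.M. (1952), "Approximately Convex Functions," *Proceedings of the American Mathematical Society*, 3, 821–828.

Müller, D.W., and Sawitzki, G. (1991), "Excess Mass Estimates and Tests for Multimodality," *Journal of the American Statistical Association*, 86, 738–746.

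Ng, C.T., and Nikodem, K. (1993), "On Approximately Convex Functions," *Proceedings of the American Mathematical Society*, 118, 103–108.

Sawitzki, G. (1994), "Diagnostic Plots for One-Dimensional Data," in *Computational Statistics*, Heidelberg: Physica-Verlag, 237–258.

Shorack, G.R., and Wellner, J.A. (1982), "Limit Theorems and Inequalities for the Uniform Empirical Process Indexed by Intervals," *The Annals of Probability*, 10, 639–652.

Shorack, G.R., and Wellner, J.A. (1986), *Empirical Processes with Applications to Statistics*, New York: Wiley.
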